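# Quotas without Prices: The Query Complexity of Slack Redistribution in Strongly Monotone Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slack variables turn a generalized Nash equilibrium problem (GNEP) with shared linear inequalities into a family of Nash games in which every player holds a private quota. We ask how many such games must be solved to find an ε-equilibrium of the GNEP, when only the equilibrium strategies are observed. The game is assumed to be strongly monotone, with condition number κ and strategy space of diameter at most D. First, we show that equal redistribution of the slack succeeds for potential games, and for games with polyhedral strategy sets and one shared constraint. Next, we give an algorithm for the general case that solves $N(2\kappa D/\varepsilon)^{O(\kappa^2\log 2\kappa)}$ quota games, where N is the number of players. Our main result is that a growing exponent is unavoidable. For large κ and $D/\varepsilon\ge\kappa^2$, every randomized algorithm must solve $(D/\varepsilon)^{\kappa^{c}}$ games in the worst case, where c > 0 is an absolute constant. This holds with smooth costs and at most $\kappa^2\log^2(D/\varepsilon)$ scalar players, even if arbitrary private convex restrictions may replace the quotas. Finally, we show that polynomially many Nash games solve the same instances when prices are posted instead of quotas.

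**Keywords.** Generalized Nash equilibrium problem, shared constraints, slack variables, resource-directive decomposition, query complexity.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP) with shared constraints, the players compete for common resources [4, 16]. There are two classical ways to replace it by ordinary Nash games. One may charge a price for each resource, or one may divide the resources into private quotas. Nabetani, Tseng and Fukushima [13] parametrize the equilibria in both ways.

Kubota and Fukushima [12] showed that a GNEP with shared linear equalities can be solved by minimizing gap functions, under positive definiteness and regularity assumptions. To handle shared inequalities, they gave each player his/her own slack variables. The solutions of the resulting equality GNEP are exactly the equilibria under all possible quotas. Such a solution may fail to solve the original problem, because one player may hold slack that another wants. They therefore added a correction that averages the slack, without a convergence proof.

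This raises a basic question. Suppose that the equality GNEP can be solved exactly for any quotas. Can shared inequalities then be handled by moving unused resources among the players, or is information about marginal costs indispensable?

Classical quota methods for optimization adjust the quotas by means of shadow prices [10]. Methods that use only the players' choices are known to converge for classes of generalized potential games [5]. Fabiani and Bemporad [3] learn equilibria from best responses, with guarantees that are conditional on the convergence of the learned parameters. Krupa and Bemporad [11] use pairwise preferences.

On the negative side, Hazan and Koren [6] prove lower bounds for zero-sum games with best-response oracles. Zhang and Sandholm [17] prove exponential lower bounds for the double oracle algorithm. Both works concern games without shared constraints, whereas we count the solution of an entire Nash game as a single step. The hardness of monotone quasi-variational inequalities [2] relies on more general constraint maps. Nisan and Segal [15] show that finding an efficient allocation requires communicating prices, but an equilibrium of a GNEP need be neither efficient nor supported by common prices.

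In this paper, we answer the question for strongly monotone games, in the model where only equilibrium strategies are observed. Section 3 gives two cases in which averaging the slack works. Section 4 gives a quota algorithm that always works, with a query bound exponential in a power of the condition number κ. Sections 5 and 6 prove a lower bound of the same form for every algorithm. For large κ and $D/\varepsilon\ge\kappa^2$, the number of quota games required is therefore

$$(D/\varepsilon)^{\kappa^{\Theta(1)}},$$

up to a factor N. In particular, no redistribution rule is polynomial in N, κ and D/ε. Section 7 shows that prices solve the same hard games in polynomially many steps. To our knowledge, these are the first bounds of this kind for quota methods.

The lower bound does not apply to methods that evaluate gradients or multipliers, such as the barrier algorithm of [12]. It shows that such methods cannot in general be replaced by efficient ones that only observe play under quotas.

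We write $t_+:=\max\{t,0\}$ and $[t]:=\min\{t_+,1\}$. The projection onto a closed convex set Z is $\Pi_Z$. The variational inequality VI(F,Z) asks for $y\in Z$ with $\langle F(y),z-y\rangle\ge0$ for all $z\in Z$. Its solution, when unique, is denoted by sol(F,Z).

## 2 Generalized Nash Equilibrium Problem and Quota Games

Each player $\nu=1,\dots,N$ solves

$$\underset{x^\nu}{\text{minimize}}\ \ \theta^\nu(x^\nu,x^{-\nu})\qquad\text{subject to}\quad x^\nu\in Y_\nu,\quad Ax:=\sum_{\nu'=1}^N A_{\nu'}x^{\nu'}\le b, \tag{1}$$

where $Y_\nu$ is compact and convex and $b\in\mathbb R^m$. Put

$$Y:=\prod_\nu Y_\nu,\qquad s(x):=b-Ax,\qquad X:=\{x\in Y\mid s(x)\ge0\},\qquad F(x):=(\nabla_{x^\nu}\theta^\nu(x))_{\nu=1}^N .$$

The following assumption is in force throughout.

**Assumption 2.1.** *The set X is nonempty, and Y has diameter at most D. On Y, the map F is strongly monotone with modulus α > 0, is Lipschitz with constant $L\ge\alpha$, and satisfies $\|F\|\le LD$.*

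The last bound can always be met by enlarging L. We put $\kappa:=L/\alpha$. For $x\in X$, problem (1) has a unique solution $B^\nu(x)$. We call $x\in X$ an *ε-equilibrium* if $\|B^\nu(x)-x^\nu\|\le\varepsilon$ for every ν. The case ε = 0 defines a generalized Nash equilibrium (GNE).

A *query* is a product $Z=\prod_\nu Z_\nu$ of nonempty closed convex sets $Z_\nu\subseteq Y_\nu$. Its *answer* is sol(F,Z), the exact Nash equilibrium of the game with strategy sets $Z_\nu$ and no shared constraints. We do not require $Z\subseteq X$. A *quota query* is the special case

$$Z_\nu=\{y^\nu\in Y_\nu\mid A_\nu y^\nu\le\beta^\nu\},\qquad \sum_\nu\beta^\nu=b.$$

An algorithm knows $Y,A,b,\alpha,L,D,\varepsilon$ and may perform arbitrary computations. It learns about F only through answers to queries.

In the slack reformulation [12, (26)], the shared constraints become $\sum_\nu(A_\nu x^\nu+s^\nu)=b$ with $s^\nu\ge0$. No player can change $\beta^\nu:=A_\nu x^\nu+s^\nu$ unilaterally. Hence the solutions of that GNEP correspond exactly to the answers to quota queries.

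**Lemma 2.1.** *Let $Z\subseteq Y$ be closed and convex, $x\in Z$ and $y=\mathrm{sol}(F,Z)$. Then*

$$\alpha\|x-y\|^2\le\langle F(x),x-y\rangle. \tag{2}$$

*Suppose also that $x\in X$ and $x+\vartheta(\hat x-x)\in Z$, where $\hat x:=(B^\nu(x),x^{-\nu})$ and $\vartheta>0$. Then*

$$\|B^\nu(x)-x^\nu\|^2\le 2\kappa D\|x-y\|/\vartheta. \tag{3}$$

*Proof.* Inequality (2) follows from $\langle F(y),x-y\rangle\ge0$ and strong monotonicity. For $z\in Z$,

$$\langle F(x),x-z\rangle=\langle F(x)-F(y),x-z\rangle+\langle F(y),x-y\rangle+\langle F(y),y-z\rangle\le2LD\|x-y\|.$$

Applying (2) to the set of feasible deviations of player ν gives $\alpha\|x-\hat x\|^2\le\langle F(x),x-\hat x\rangle$. Taking $z=x+\vartheta(\hat x-x)$ proves (3). ∎

## 3 Equal Redistribution of Slack

The following method applies the correction of [12] at every step, with no barrier term.

**Algorithm 3.1.** *Choose $x_0\in X$. Given $x_t$, let $x_{t+1}$ be the answer to the quota query $\beta^\nu=A_\nu x_t^\nu+s(x_t)/N$.*

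**Theorem 3.1.** *Put $\Delta_t:=x_{t+1}-x_t$. Then $x_t$ is an $\varepsilon_t$-equilibrium with $\varepsilon_t^2=2N\kappa D\|\Delta_t\|$. Moreover:*

*(i) If F is a gradient map, then $\sum_t\|\Delta_t\|^2\le2\kappa D^2$.*

*(ii) If m = 1 and Y is a polytope, then $\sum_t\|\Delta_t\|<\infty$ and $\{x_t\}$ converges to a GNE.*

*Proof.* The first assertion is (3) with $\vartheta=1/N$.

(i) Let $F=\nabla\Phi$. The point $x_{t+1}$ minimizes Φ over a convex set containing $x_t$, so $\Phi(x_t)-\Phi(x_{t+1})\ge\alpha\|\Delta_t\|^2/2$. The total decrease is at most $LD^2$.

(ii) For $t\ge1$ there are multipliers $\mu_t^\nu\ge0$, complementary to the quotas, with $x_t=\mathrm{sol}(F+(\mu_t^\nu A_\nu^\top)_\nu,Y)$. Put $M_t:=\sum_\nu\mu_t^\nu$. We have $A_\nu\Delta_t^\nu\le s(x_t)/N$, with equality if $\mu_{t+1}^\nu>0$. Strong monotonicity therefore gives

$$\alpha\|\Delta_t\|^2\le\sum_\nu(\mu_t^\nu-\mu_{t+1}^\nu)A_\nu\Delta_t^\nu\le\frac{s(x_t)}N(M_t-M_{t+1}).$$

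If $\Delta_t=0$ or $M_{t+1}=0$ for some t, the sequence is constant from $x_{t+1}$ on, and its limit is a GNE by the first assertion.

Otherwise $s(x_t)/N\le a\|\Delta_t\|$, where $a:=\max_\nu\|A_\nu\|$. Hence $\alpha\|\Delta_t\|\le a(M_t-M_{t+1})$. Thus the steps are summable, $s(x_t)\to0$, and the multipliers are bounded. Passing to the limit along a subsequence gives the Karush–Kuhn–Tucker conditions of (1) for every player. ∎

The quantity $s(x_t)M_t$ resembles the gap functions used as Lyapunov functions for monotone population games [8].

## 4 A Quota Algorithm for the General Case

We imitate the projection method for VI(F,X). Since the values of F are unavailable, we guess them, and backtrack when the answers refute a guess. For $0<\varepsilon\le D$, put

$$r_t:=D\Big(1-\frac1{4\kappa^2}\Big)^t,\quad d_t:=\frac{\alpha r_t}8,\quad \varepsilon':=\frac{\varepsilon^2}{2\kappa D},\quad R:=1+\Big\lceil4\kappa^2\log\frac{12\kappa^4D^4}{\varepsilon^4}\Big\rceil .$$

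Let $\mathcal H$ be the set of maps H on X that satisfy the three bounds on F in Assumption 2.1, together with all inequalities recorded so far. This set is convex and compact in the uniform norm, and it shrinks during the run. Given points $x_i$ and guesses $g_i$ for $i<t$, put

$$\mathcal H_t:=\{H\in\mathcal H\mid \|H(x_i)-g_i\|\le d_i,\ 0\le i<t\}.$$

**Algorithm 4.1.** *Choose $x_0\in X$, put $g_{-1}:=0$, and call Search(0).*

*Search(t) for t < R. While $\mathcal H_t\neq\emptyset$, do the following. Let $g_t$ be the point of $\{H(x_t)\mid H\in\mathcal H_t\}$ nearest to $g_{t-1}$, put $x_{t+1}:=\Pi_X(x_t-\alpha g_t/L^2)$, and call Search(t+1).*

*Search(R). Put $x:=x_{R-1}$. For each ν, ask the quota query that gives every player his/her usage at x and gives all the slack to player ν. For the answer $y_\nu$, record the inequality $\langle H(x),x-y_\nu\rangle\ge\alpha\|x-y_\nu\|^2$. If $\|x-y_\nu\|\le\varepsilon'$ for all ν, stop the algorithm and output x.*

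**Theorem 4.1.** *Algorithm 4.1 outputs an ε-equilibrium after at most*

$$N(145\kappa^2)^R=N(2\kappa D/\varepsilon)^{O(\kappa^2\log2\kappa)}$$

*quota queries.*

*Proof.* By (3), any output is an ε-equilibrium. By (2), $F\in\mathcal H$ at all times.

For $H\in\mathcal H$, the map $I-\alpha H/L^2$ is Lipschitz with constant $1-1/(2\kappa^2)$. If $\mathcal H_t\ne\emptyset$, it follows that $\|x_{i+1}-x_i\|\le r_i$ for $i<t$. This is clear for i = 0, and inductively

$$\|x_{i+1}-x_i\|\le\Big(1-\frac1{2\kappa^2}\Big)r_{i-1}+\frac\alpha{L^2}(d_i+d_{i-1})\le r_i.$$

Suppose that some H remains in $\mathcal H_R$ after the queries of Search(R). For $t=R-1$ and $y\in X$, the projection inequality gives $\langle g_t,x_{t+1}-y\rangle\le\kappa LDr_t$. Hence

$$\langle H(x_t),x_t-y\rangle\le LDr_t+Dd_t+\kappa LDr_t\le3\kappa LDr_t\le\alpha\varepsilon'^2.$$

The recorded inequalities then force the algorithm to stop. Thus, for every t, Search(t) either stops the algorithm or returns only when $\mathcal H_t=\emptyset$.

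Two consecutive guesses g, g′ in one call of Search(t) therefore satisfy $\|g'-g\|>d_t$. They are projections of $g_{t-1}$ onto nested convex sets, so

$$\|g'-g_{t-1}\|^2\ge\|g-g_{t-1}\|^2+d_t^2.$$

Every guess lies within $12\kappa d_t$ of $g_{t-1}$. Indeed, the distance is at most LD for t = 0 and at most $d_{t-1}+Lr_{t-1}$ otherwise. Each loop thus runs at most $145\kappa^2$ times. Since $\mathcal H_0$ contains F, Search(0) cannot return, and the algorithm stops within the stated bound. ∎

The theorem counts queries only, not the work done between them.

## 5 Construction of Hard Games

We now state the main result.

**Theorem 5.1.** *There is an absolute constant $C\ge2$ with the following property. For all integers $h,\ell\ge8$, there is a finite family of games* (1)*, with common $Y,A,b,\alpha,L,D$, such that:*

*(i) There are at most $h^C\ell^2$ players. Each has a scalar strategy and a $C^\infty$ cost, and appears in exactly one shared constraint.*

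*(ii) Assumption 2.1 holds with $\kappa\le h^C$.*

*(iii) Let $\varepsilon\le Dh^{-C}e^{-7\ell/h}$. For every randomized algorithm that makes at most $2^{\ell/2}$ queries, there is a game in the family on which it outputs an ε-equilibrium with probability at most $2^{-\ell}$.*

With $\ell=h$, the numbers N, κ and D/ε can all be polynomial in h, while the number of queries is exponential in h.

**Corollary 5.1.** *There are absolute constants $c,\kappa_0>0$ such that the following holds for $\kappa\ge\kappa_0$ and $D/\varepsilon\ge\kappa^2$. An algorithm that finds an ε-equilibrium with probability at least 1/2 in every game satisfying Assumption 2.1 needs at least $(D/\varepsilon)^{\kappa^c}$ queries in the worst case. This remains true for games with $N\le\kappa^2\log^2(D/\varepsilon)$.*

*Proof.* Take $h=\lfloor\kappa^{1/C}\rfloor$ and $\ell=\lfloor h\log(D/\varepsilon)/14\rfloor$, and rescale the strategies and costs. Then $h^Ce^{7\ell/h}\le D/\varepsilon$, and $2^{\ell/2}\ge(D/\varepsilon)^{h/50}$ for large κ. ∎

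The games hide exponentially many random keys in a tree. Each key names some players who value their resources more than their rivals do. These preferences stay invisible as long as every player on those resources wants more. Demand for the resources of a key falls only after the preceding key has been played, and an equilibrium requires the last key.

Revealing random vectors one at a time is a standard device in oracle lower bounds [14], and traversing exponentially many states in order is reminiscent of [9, 17]. The difficulty here is to keep F strongly monotone and well conditioned while its signs reveal nothing about later keys.

Below, poly(h) denotes a quantity bounded by a fixed power of h, independently of ℓ.

### 5.1 Two scalar functions

Put $\delta:=1/h$, $\tau:=2\delta^2$ and $\lambda:=(1-2\delta)/(1+2\delta)$. For $c\in[0,1]$, let $\bar c:=\min\{\max\{c,\tau\},1/2\}$ and

$$\psi(c):=\frac{\bar c-\delta}{\bar c+\delta},\qquad\rho(c):=\frac{1-\psi(c)^2}{c+\bar c}.$$

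Then $|\psi|\le\lambda$, with $\psi=-\lambda$ on $[0,\tau]$ and $\psi=\lambda$ on $[1/2,1]$. Also, $\psi(c)>0$ if and only if $c>\delta$. The function ρ is decreasing, and $\rho\ge\rho(1)\ge3\delta$. Both functions are bounded and Lipschitz with constants poly(h).

**Lemma 5.1.** *Let $c_0,\dots,c_J$ be Lipschitz functions of a real parameter with values in [0,1], and put $\gamma_j:=\prod_{i<j}\psi(c_i)$. Then, with a dot denoting the derivative,*

$$\sum_{j=0}^J\big(\gamma_j^2\rho(c_j)\big)^{\displaystyle\cdot}\,\dot c_j\le0\qquad\text{almost everywhere.}$$

*Proof.* Since $\dot\gamma_0=0$, it suffices to show that

$$E_j:=\dot\gamma_j^2-\dot\gamma_{j+1}^2-\big(\gamma_j^2\rho(c_j)\big)^{\displaystyle\cdot}\,\dot c_j\ge0.$$

Evaluate ψ and ρ at $c_j$, and put $y:=\gamma_j\rho\,\dot c_j$. We use $\dot\gamma_{j+1}=\dot\gamma_j\psi+\gamma_j\psi'\dot c_j$.

If $c_j\notin[\tau,1/2]$, then $\psi'=0$ and $\rho'=-\rho^2/(1-\psi^2)$, so

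$$E_j=\frac{\big(y-(1-\psi^2)\dot\gamma_j\big)^2}{1-\psi^2}.$$

If $c_j\in(\tau,1/2)$, then $\psi'=\rho$ and $\rho'=-2\rho^2/(1-\psi)$, so

$$E_j=\frac{1+\psi}{1-\psi}\big(y-(1-\psi)\dot\gamma_j\big)^2.$$

Almost everywhere on the set where $c_j\in\{\tau,1/2\}$, we have $\dot c_j=0$ and $E_j=(1-\psi^2)\dot\gamma_j^2$. ∎

### 5.2 The tree, the players and the keys

A *node* is a binary string u of length $|u|<\ell$ with no two consecutive ones. Its *level* is $|u|$, and its left and right children are u0 and u1. A child that is not a node is a *leaf*. There are at least $2^{j/2}$ nodes of level j, so the number T of nodes satisfies $2^{\ell/2}+1\le T\le2^\ell$.

List the nodes and leaves in symmetric order: left subtree, root, right subtree. Leaves and nodes alternate in this list. We number the nodes $1,\dots,T$ accordingly and identify each node with its number. Let $u^-$ be the leaf immediately before u. We need two facts:

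- The leaf $u^-$ is one of u0, u01, u011.
- The leaf immediately after u lies in the right subtree of u. For $u<T$, this leaf is $(u+1)^-$.

Let k and q be integers to be fixed below. There is a *resource* (j,p,r) for each $0\le j<\ell$, $1\le p\le k$ and $1\le r\le q$. It is shared by q players, with strategies $x(j,p,r,i)\in[0,1]$, $1\le i\le q$. Its constraint is

$$s_j(p,r):=1-\sum_{i=1}^qx(j,p,r,i)\ge0.$$

Until the final rescaling, Y is the unit cube and X is its subset defined by these constraints.

For arrays belonging to one level, $\langle\cdot,\cdot\rangle_0$ is 1/k times the usual inner product. For arrays over all levels we use

$$\langle y,y'\rangle:=\sum_j\lambda^{2j}\langle y_j,y'_j\rangle_0.$$

For numbers $c_u$ indexed by nodes, we similarly put $|c|^2:=\sum_u\lambda^{2|u|}c_u^2$.

The *key* of node u consists of k pairs $(r_u(p),i_u(p))\in\{1,\dots,q\}^2$. All pairs of all keys are independent and uniformly distributed. For $j=|u|$, put

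$$x_u(p):=x(j,p,r_u(p),i_u(p)),\qquad w_u(p,r):=\mathbf 1\{r=r_u(p)\}-1/q.$$

The players in $x_u$ are the *key players* of u, and their resources are its *key resources*. Note that $\|x_u\|_0\le1$ and $\|w_u\|_0\le1$.

### 5.3 The marginal costs

Let $g,\sigma,K>0$ be parameters. For $x\in Y$ and a node u of level j, define successively

$$\bar z_u:=(-\sigma-\langle w_u,s_j\rangle_0)_+,\qquad W_u:=K\sum_{|v|=j,\ v\ne u}\bar z_vw_v,$$

$$\omega_u(p):=\Big[1+2s_j(p,r_u(p))-\tfrac2g\,W_u(p,r_u(p))_+\Big],\qquad c_u:=\langle\omega_u,x_u\rangle_0\in[0,1].$$

Thus $c_u$ measures how well x matches the key. Starting from Γ = 1 at the root, put

$$\Gamma_{u0}:=\Gamma_u\big(-\psi(c_u)/\lambda\big)_+^2,\qquad\Gamma_{u1}:=\Gamma_u\big(\psi(c_u)/\lambda\big)_+^2.$$

Call a node *live* if $\Gamma_u>0$. The live nodes form a path from the root. Next, put

$$\varphi_u:=4h\,\Gamma_u\rho(c_u),\qquad f_u:=\Gamma_u\,[2c_u/\tau-1]+\Gamma_{u^-},\qquad\pi_u:=\sigma(2f_u-1),$$

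$$z_u:=(\pi_u-\langle w_u,s_j\rangle_0)_+,\qquad V_j:=g(1+s_j)-K\sum_{|u|=j}z_uw_u.$$

We have $-\sigma\le\pi_u\le3\sigma$ and $z_u\ge\bar z_u$. If u is not live, then $\varphi_u=f_u=0$ and $z_u=\bar z_u$. Finally, define

$$G(x)(j,p,r,i):=x(j,p,r,i)-V_j(p,r)-\sum_{|u|=j}\varphi_u\,\omega_u(p)\,\mathbf 1\{(r,i)=(r_u(p),i_u(p))\}. \tag{4}$$

For $0\le t\le T$, let $G^t$ be given by the same formulas, with $w_u$ and $\omega_u$ replaced by zero for all $u>t$. It depends only on the first t keys, and $G^T=G$.

All these quantities are Lipschitz in x, so they are differentiable at almost every point of any segment in Y. At such a point, a nonnegative quantity that vanishes has zero derivative. In particular, $\dot\varphi_u=\dot f_u=0$ and $\dot z_u=\dot{\bar z}_u$ unless u is live.

Let $u_0,u_1,\dots$ be the live nodes. The factors defining Γ lie in [0,1], and $\Gamma_{u^-}>0$ only if all ancestors of $u^-$ are live. Hence

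$$|\dot\varphi_{u_j}|+|\dot f_{u_j}|\le\mathrm{poly}(h)\sum_{i\le j+2}|\dot c_{u_i}|.$$

Multiply by $\lambda^j$ and apply Young's convolution inequality, using $\sum_{d\ge-2}\lambda^d\le h$. We obtain an integer $P=\mathrm{poly}(h)$, depending only on h, with $P\ge4h$ and

$$\varphi_u\le P,\qquad|\dot\varphi|\le P|\dot c|,\qquad|\dot f|\le P|\dot c|. \tag{5}$$

Here and below, $|\dot c|$ is taken over the live nodes only. Now fix

$$g:=64P^2,\quad\sigma:=\frac1{3g^2},\quad K:=36g^3,\quad q:=144g^2,\quad\eta:=\frac{\sigma^2}{4q^4},\quad k:=\Big\lceil\frac{8\ell}{\eta^2}\Big\rceil.$$

These choices give

$$K\sigma=12g,\qquad K\sigma^2=\frac4g=\frac1{16P^2},\qquad q=\frac{4K}g\ge\frac1\sigma.$$

### 5.4 Strong monotonicity

Write $w_{v|u}(p):=w_v(p,r_u(p))$. Call the keys *good* if, whenever the nodes involved are distinct and of the same level,

$$|\langle w_v,w_{v'}\rangle_0|\le\eta,\qquad\|w_{v|u}\|_0^2\le1/q+\eta,\qquad|\langle w_{v|u},w_{v'|u}\rangle_0|\le\eta.$$

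These three inner products are averages of k independent variables in [−1,1]. Their means are 0, at most 1/q, and 0, respectively. By Hoeffding's inequality [7], each condition fails with probability at most $2e^{-k\eta^2/2}\le2e^{-4\ell}$. There are at most $3T^3$ conditions, so the keys are good with probability at least 1/2.

**Lemma 5.2.** *There is $\Lambda=\mathrm{poly}(h)$, with $\Lambda\ge q$, such that the following holds for good keys. Every $G^t$ is strongly monotone on Y with modulus 1/2 and Lipschitz with constant Λ. All coordinates of $G^t$ and V are bounded by Λ in absolute value.*

*Proof.* The conditions for goodness remain valid when some $w_v$ are replaced by zero, so the argument is the same for every t. We write it for G.

Suppose that $M\ge1$ nodes of level j have $\bar z_v>0$. Summing their vectors $w_v$ and using $\|s_j\|_0^2\le q^3$ gives

$$M^2\sigma^2\le(M+\eta M^2)q^3.$$

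Hence $M\le2q^3/\sigma^2$ and $\eta M\le1/q$.

Differentiate along a segment. If u is the live node of level j, goodness gives

$$\Big\|\sum_{|v|=j,\,v\ne u}\dot z_vw_{v|u}\Big\|_0^2\le\frac2q\sum_{|v|=j}\dot z_v^2,$$

and therefore

$$\|\dot\omega_u\|_0^2\le8\|\dot s_j\|_0^2+\frac{16K^2}{g^2q}\sum_{|v|=j}\dot z_v^2.$$

Put $\Omega^2:=\sum_{u\text{ live}}\lambda^{2|u|}\|\dot\omega_u\|_0^2$. Since $q=4K/g$, we obtain

$$g\|\dot s\|^2+\tfrac K2|\dot z|^2\ge\tfrac g8\Omega^2=8P^2\Omega^2. \tag{6}$$

By (4),

$$\langle\dot G,\dot x\rangle=\|\dot x\|^2+\langle\dot V,\dot s\rangle-\sum_{u\text{ live}}\lambda^{2|u|}\big(\dot\varphi_u\langle\omega_u,\dot x_u\rangle_0+\varphi_u\langle\dot\omega_u,\dot x_u\rangle_0\big). \tag{7}$$

For every node u of level j, we have $-\dot z_u\langle w_u,\dot s_j\rangle_0=\dot z_u(\dot z_u-\dot\pi_u)\ge(\dot z_u^2-\dot\pi_u^2)/2$. By (6), it follows that

$$\langle\dot V,\dot s\rangle\ge8P^2\Omega^2-\tfrac K2|\dot\pi|^2.$$

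Next, $\langle\omega_u,\dot x_u\rangle_0=\dot c_u-\langle\dot\omega_u,x_u\rangle_0$, which also shows that $|\dot c|\le\|\dot x\|+\Omega$. On the live path, $\lambda^{2j}\Gamma_{u_j}=\prod_{i<j}\psi(c_{u_i})^2$ near the point considered. Lemma 5.1 thus gives

$$\sum_{u\text{ live}}\lambda^{2|u|}\dot\varphi_u\dot c_u\le0.$$

By (5), the sum in (7) is at most $P(\|\dot x\|+\Omega)\Omega+P\Omega\|\dot x\|$. Using $2P\Omega\|\dot x\|\le\|\dot x\|^2/4+4P^2\Omega^2$, we conclude that

$$\langle\dot G,\dot x\rangle\ge\tfrac34\big(\|\dot x\|^2+\Omega^2\big)-\tfrac K2|\dot\pi|^2. \tag{8}$$

Finally,

$$\tfrac K2|\dot\pi|^2=2K\sigma^2|\dot f|^2\le\tfrac18|\dot c|^2\le\tfrac14(\|\dot x\|^2+\Omega^2).$$

Hence $\langle\dot G,\dot x\rangle\ge\|\dot x\|^2/2$, and integration proves strong monotonicity.

For the remaining bounds, note that $\|\dot s\|\le\sqrt q\,\|\dot x\|$ and $|\dot{\bar z}_v|\le\|\dot s_{|v|}\|_0$. At most poly(h) of the $\bar z_v$ and $z_v$ are nonzero on each level. Hence Ω, $|\dot c|$, $|\dot\varphi|$, $|\dot\pi|$, $\|\dot V\|$ and $\|\dot G\|$ are successively bounded by $\mathrm{poly}(h)\|\dot x\|$. The coordinate bounds follow in the same way from $z_v\le3\sigma+q^{3/2}$. ∎

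## 6 Proof of the Lower Bound

For a node u of level j, put

$$\hat c_u(x):=\frac1k\sum_{p}\big[1+2s_j(p,r_u(p))\big]\,x_u(p)\ \ge\ c_u(x).$$

We say that x is *blind to u* if

$$\hat c_u(x)\le\tau/4\qquad\text{and}\qquad\langle w_u,s_j\rangle_0\ge-\sigma/2.$$

This condition involves only the key of u and the level-j variables $x_j$.

**Lemma 6.1.** *A fixed point $x\in Y$ is blind to u with probability at least $1-2e^{-4\ell}$.*

*Proof.* A resource contributes to $\hat c_u$ only if its total usage is below 3/2. Thus $\hat c_u$ is an average of k independent variables in [0,1], each with mean at most $3/(2q)\le\tau/8$. The number $\langle w_u,s_j\rangle_0$ is an average of k independent centered variables, each in an interval of length q. Hoeffding's inequality bounds the two failure probabilities by $e^{-k\tau^2/32}$ and $e^{-k\sigma^2/(2q^2)}$. Both are at most $e^{-k\eta^2/2}$. ∎

In the next four lemmas the keys are assumed to be good. We first show that an approximate equilibrium must match the last key. Put $\varepsilon_0:=1/(4q\Lambda)$.

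**Lemma 6.2.** *Let $x\in X$ satisfy, for every player,*

$$\begin{aligned}G(x)(j,p,r,i)<-1&\ \Longrightarrow\ s_j(p,r)\le\varepsilon_0,\\ G(x)(j,p,r,i)>1&\ \Longrightarrow\ x(j,p,r,i)\le\varepsilon_0.\end{aligned} \tag{9}$$

*Then x is not blind to node T.*

*Proof.* Put $S_j:=\langle1,s_j\rangle_0$. By (4) and (9), $V_j\le2$ on every resource whose slack exceeds $\varepsilon_0$. Hence

$$\langle V_j,s_j\rangle_0\le2S_j+q\Lambda\varepsilon_0=2S_j+\tfrac14.$$

On the other hand, $z_u\langle w_u,s_j\rangle_0=z_u(\pi_u-z_u)$. This is at most $9\sigma^2/4$ if u is live, and is nonpositive otherwise. Thus $\langle V_j,s_j\rangle_0\ge gS_j-9/g$, and the two bounds give $gS_j\le1$.

It follows that $\langle w_u,s_j\rangle_0\ge-S_j/q\ge-\sigma$ for every node u of level j. So all $\bar z_u$ vanish, and all $\omega_u(p)$ equal one.

We claim that

$$\Gamma_u=1\ \text{ and }\ f_u\ge1\quad\Longrightarrow\quad c_u\ge1/2. \tag{10}$$

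Under these hypotheses, $\pi_u\ge\sigma$ and $\varphi_u\ge12$. On the key resources of u we have $V_j=gs_j+V^0$, where $V^0:=g-K(1-1/q)z_u$.

Suppose that all key resources had slack at most $\varepsilon_0$. Then $z_u\ge\sigma/2$, so $V_j\le2g-K\sigma/4=-g$ on them. Every player on a key resource would have $G\ge g-P>1$. By (9), the slack would be at least $1-q\varepsilon_0>\varepsilon_0$, a contradiction.

Some key resource therefore has slack above $\varepsilon_0$. Its key player satisfies $-1\le G\le1-V^0-\varphi_u$, so $V^0\le-10$.

Now consider a key resource with $gs_j\le8$. All its other players have $G\ge2$, so its key player holds at least $1-8/g-q\varepsilon_0\ge2/3$. Since $gS_j\le1$, at least 7/8 of the key resources are of this kind. This proves (10).

If $\Gamma_u=1$ and $c_u>\tau$, then $f_u\ge1$. By (10), every node with $\Gamma_u=1$ thus has $c_u\le\tau$ or $c_u\ge1/2$, and one of its children has Γ = 1. Starting from the root, we reach a leaf with Γ = 1.

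If this leaf were $u^-$ for some node u, then (10) would give $c_u\ge1/2$ and $\Gamma_{u0}=0$, which is impossible. So it is the last leaf, which lies in the right subtree of node T. Hence $\hat c_T\ge c_T>\delta>\tau/4$. ∎

Since the strategies are scalar, every query Z is a box. Whether a point of Z solves VI(G,Z) depends only on the signs of the coordinates of G at that point. We next compare the signs of G and $G^t$. Let $\pi_v^t$ denote $\pi_v$ as computed for $G^t$.

**Lemma 6.3.** *Let $x\in Y$ satisfy $\hat c_v(x)\le\tau/2$ and $\langle w_v,s_{|v|}\rangle_0\ge\pi_v^t(x)$ for all $v>t$. Then, in each coordinate, G(x) and $G^t(x)$ are either equal or both at most −1.*

*Proof.* Since $\pi_v^t\ge-\sigma$, we have $\bar z_v=0$ for $v>t$. Thus $\omega_u$ and $c_u$ agree in the two constructions for $u\le t$. For $v>t$, we have $c_v\le\tau/2$ in both, so $\psi(c_v)$ and $[2c_v/\tau-1]$ agree. Consequently all Γ, f and π agree. In the construction of G, we then have $z_v=0$ for $v>t$, so V agrees too.

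The only remaining difference is a term $\varphi_v\omega_v(p)$ for a live node $v>t$. On the level j of v, we have $V_j=g(1+s_j)-W_v$. If $\omega_v(p)>0$, this exceeds g/2 on the corresponding key resource. Both coordinates are then at most $1-g/2$. ∎

A query solves a whole game, so it might advance through many keys at once. The next lemma excludes this. Fix a box Z and a node t of level j, and let $Z_j$ be the level-j factor of Z. Let $\bar x_j$ solve the variational inequality on $Z_j$ for the map

$$\bar H(x_j):=x_j-g(1+s_j)+K\sum_{|v|=j,\ v<t}\bar z_vw_v,$$

where each resource term applies to all players on that resource. This map is the gradient of a strongly convex function. Thus $\bar x_j$ is unique, and it depends only on Z and the first t − 1 keys.

**Lemma 6.4.** *If $\bar x_j$ is blind to node t, then $x:=\mathrm{sol}(G^t,Z)$ satisfies $\pi_v^t(x)=-\sigma$ for all $v>t$.*

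*Proof.* All quantities refer to $G^t$. Write u for node t. We first show that $\Gamma_{u1}(x)=0$, and for this we may assume that u is live at x.

For $\pi\in[-\sigma,3\sigma]$, let $H_\pi$ be the level-j part of $G^t$ with the following values frozen:

$$\Gamma_u=\Gamma_u(x),\qquad\pi_u=\pi,\qquad\Gamma_v=0,\quad\pi_v=-\sigma\quad(|v|=j,\ v\ne u).$$

This is a map of the level-j variables alone, and $x_j$ solves $\mathrm{VI}(H_{\pi_u(x)},Z_j)$.

At $\bar x_j$ with $\pi=-\sigma$, blindness gives $z_u=0$. So $H_{-\sigma}(\bar x_j)$ and $\bar H(\bar x_j)$ differ only at key players with $\omega_u(p)>0$. Both are negative there, as in Lemma 6.3. Hence $\bar x_j$ solves $\mathrm{VI}(H_{-\sigma},Z_j)$. Adding the two variational inequalities gives

$$\langle H_{\pi_u(x)}(x_j)-H_{-\sigma}(\bar x_j),\,x_j-\bar x_j\rangle_0\le0. \tag{11}$$

Move linearly, in unit time, from $(\bar x_j,-\sigma)$ to $(x_j,\pi_u(x))$. The derivation of (8) applies to this single level, where $\dot\varphi_u\dot c_u\le0$ because ρ is decreasing. Since $|\dot\pi|\le4\sigma$, it gives

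$$\langle\dot H,\dot x_j\rangle_0\ge\tfrac38\dot c_u^2-8K\sigma^2.$$

Integrating and using (11), we get $|c_u(x_j)-c_u(\bar x_j)|\le2/P\le\delta/2$. Thus $c_u(x_j)\le\tau/4+\delta/2<\delta$, and $\Gamma_{u1}(x)=0$.

Every node $v>t$ has $c_v=0$, and hence $\Gamma_{v1}=0$. The leaf $v^-$ lies in the right subtree of node $v-1\ge t$, so $\Gamma_{v^-}=0$. Therefore $f_v=0$ and $\pi_v=-\sigma$. ∎

We now smooth the maps. Fix a $C^\infty$ probability density χ with compact support in the interior of Y. For $0<\zeta\le1/2$, put

$$\tilde G^t(x):=\int G^t\big((1-\zeta)x+\zeta y\big)\chi(y)\,dy,\qquad\tilde G:=\tilde G^T.$$

For good keys, these maps are $C^\infty$ and strongly monotone with modulus 1/4, and they retain the bounds Λ of Lemma 5.2. As $\zeta\to0$, they converge uniformly to $G^t$. By strong monotonicity, $\mathrm{sol}(\tilde G^t,Z)\to\mathrm{sol}(G^t,Z)$ uniformly in Z.

**Lemma 6.5.** *The following holds for all sufficiently small ζ, depending only on h and ℓ. If $\bar x_j$ is blind to node t and $\mathrm{sol}(G^t,Z)$ is blind to all nodes $v>t$, then $\mathrm{sol}(\tilde G,Z)=\mathrm{sol}(\tilde G^t,Z)$.*

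*Proof.* By Lemma 6.4, the hypotheses of Lemma 6.3 hold at $x:=\mathrm{sol}(G^t,Z)$ with margins τ/4 and σ/2. The functions involved are uniformly continuous, and there are finitely many choices of keys. So the hypotheses hold on the intersection U of Y with a ball around x whose radius depends only on h and ℓ.

Take the radius so small that each coordinate of G and $G^t$ varies by less than 1 on U. In each coordinate, G and $G^t$ are then either equal throughout U or both negative throughout U.

Let $\tilde x:=\mathrm{sol}(\tilde G^t,Z)$. For small ζ, we have $(1-\zeta)\tilde x+\zeta Y\subseteq U$. Hence $\tilde G(\tilde x)$ and $\tilde G^t(\tilde x)$ have the same signs, and $\tilde x$ solves $\mathrm{VI}(\tilde G,Z)$. ∎

*Proof of Theorem 5.1.* Fix ζ as in Lemma 6.5, and so small that the coordinates of $\tilde G$ and G differ by at most 1/2.

Multiply the level-j variables and the level-j coordinates of $\tilde G$ by $\lambda^j/\sqrt k$, and call the resulting map F. This turns our weighted inner product into the Euclidean one, and preserves boxes and signs. Define

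$$\theta^\nu(x):=\int_0^{x^\nu}F^\nu(\xi,x^{-\nu})\,d\xi.$$

The family consists of these games for all good keys. It has $N=\ell kq^2\le\mathrm{poly}(h)\,\ell^2$ players. Assumption 2.1 holds with

$$\alpha=1/4,\qquad L=\Lambda,\qquad D=q\Big(\sum_j\lambda^{2j}\Big)^{1/2}\le q\sqrt h.$$

This proves (i) and (ii).

We have $\lambda^{-1}\le e^{6/h}$ and $\sqrt k\le\mathrm{poly}(h)\,e^{\ell/h}$. For large C, the bound in (iii) thus implies $\varepsilon\le\varepsilon_0\lambda^\ell/\sqrt k$. In the unscaled variables, every player at an ε-equilibrium is then within $\varepsilon_0$ of his/her best response.

Over this distance, the player's coordinate of $\tilde G$ changes by at most $\Lambda\varepsilon_0\le1/4$. If the coordinate of G is below −1, the marginal cost is therefore negative at the best response, which must exhaust the slack. If it is above 1, the best response is zero. So (9) holds. By Lemma 6.2, no ε-equilibrium is blind to node T.

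Consider now a deterministic algorithm that makes at most $2^{\ell/2}\le T-1$ queries and outputs a point of Y. Draw the keys at random, without conditioning on goodness. Run a simulation in which the t-th query $Z^t$ is answered by a solution of $\mathrm{VI}(\tilde G^t,Z^t)$. Whenever a solution is not unique, select one by a fixed rule that depends only on the map and the box. By induction, $Z^t$ depends only on the first t − 1 keys.

Consider the following events:

- For each query t, the point $\bar x_j$ associated with $Z^t$ and node t is blind to node t.
- For each query t, the selected solution of $\mathrm{VI}(G^t,Z^t)$ is blind to every node $v>t$.
- The output is blind to node T.

In each case, the point is independent of the key in question. By Lemma 6.1, all these events hold except with probability at most $6T^2e^{-4\ell}$.

Suppose that they hold and that the keys are good. By Lemma 6.5, every simulated answer is the true answer, so the simulation is the true run. Its output is blind to node T and hence is not an ε-equilibrium.

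Conditioned on goodness, the success probability is therefore at most $12\cdot4^\ell e^{-4\ell}\le2^{-\ell}$. Averaging over the internal randomness of a randomized algorithm proves (iii). ∎

## 7 Comparison with Prices

A *price query* posts a vector $\mu\ge0$ and observes $\mathrm{sol}(F+A^\top\mu,Y)$. This is the Nash equilibrium when the players pay for the resources they use. Like a quota query, it solves one Nash game and reveals only strategies. The classical method of Uzawa [1] gives the following bound.

**Theorem 7.1.** *In every game constructed for Theorem 5.1, an ε-equilibrium can be found with $\lceil\kappa^5(D/\varepsilon)^4\rceil$ price queries.*

*Proof.* The rows of A are 0–1 vectors with disjoint supports of size q, so $\|A\|^2=q$. Let $x^*:=\mathrm{sol}(F,X)$, with multiplier $\mu^*$. A resource with positive price is exhausted. Some player ν on it then has $x^{*,\nu}>0$, so the price is at most $|F^\nu(x^*)|$. Hence $\|\mu^*\|\le LD$.

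Put $\mu_0:=0$. Let $x_t$ be the answer to $\mu_t$, and let $\mu_{t+1}:=(\mu_t-\alpha s(x_t)/q)_+$. Strong monotonicity gives $\langle\mu_t-\mu^*,A(x_t-x^*)\rangle\le-\alpha\|x_t-x^*\|^2$. Therefore

$$\|\mu_{t+1}-\mu^*\|^2\le\|\mu_t-\mu^*\|^2-\frac{\alpha^2}q\|x_t-x^*\|^2.$$

The projection onto X of the mean of the first n answers is thus within $\kappa D\sqrt{q/n}$ of $x^*$. By (3) with Z = X, it is an ε-equilibrium once $n\ge4q\kappa^4(D/\varepsilon)^4$. Finally, $4q\le4\Lambda=\kappa$. ∎

For $\ell=h$ and $\varepsilon=Dh^{-C}e^{-7}$, the same games thus require only poly(h) price queries, but more than $2^{h/2}$ quota queries.

## 8 Conclusion

We have studied the reduction of shared inequalities to quota games when only equilibrium strategies are observed. Under Assumption 2.1, averaging the slack works for potential games, and for one shared constraint with polyhedral strategy sets. In general, for large κ and $D/\varepsilon\ge\kappa^2$, the number of games required lies between $(D/\varepsilon)^{\kappa^c}$ and $N(D/\varepsilon)^{O(\kappa^2\log\kappa)}$, and prices can be exponentially more efficient. The constant c from our construction is very small, and the hard games have many shared constraints. The exact power of κ, and the complexity for a fixed number $m\ge2$ of shared constraints, remain open.
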